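# Variation breadth and Fisher information: a two-exponent Beckner inequality

Claude

*Autonomous unpublished manuscript*

Abstract — **Topsøe's variation breadth $\mathrm{VB}_{\beta|\beta_0}(f)$ compares two norms of a function $f$ under a prior distribution. Fisher information measures the variation of $f$ through its gradient. We ask for which parameters the second controls the first with the constant found at nearly constant functions. For a Gaussian prior, the answer is the triangle $\beta,\beta_0\le 1$, $\beta+\beta_0\ge\frac32$. On this triangle the inequality holds for all smooth, uniformly log-concave priors, in every dimension.**

**Equivalently, for $0<q<p$ and the standard Gaussian measure, $\|g\|_p^2-\|g\|_q^2\le(p-q)\|\nabla g\|_2^2$ holds for all $g$ if and only if $p\le2$ and $p+q\ge3$. The case $p=2$ is Beckner's inequality [6], whose endpoints are the Poincaré inequality and the logarithmic Sobolev inequality of Gross [10]. Our proof builds on Bakry and Émery [4] and on Arnold and Dolbeault [3].**

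**For the same priors, we deduce logarithmic Sobolev inequalities for the entropy of $|g|^p$, $\frac32\le p\le2$, an ordering of the deficits in Beckner's inequalities, and bounds for Markov kernels.**

## I. Two measures of variation

Let $\mu$ be a probability measure and put $\|f\|_\beta=(\int |f|^\beta d\mu)^{1/\beta}$ for $\beta>0$. Topsøe [15] defines the *variation breadth* of a function $f\ge0$ by

$$\mathrm{VB}_{\beta|\beta_0}(f)=\beta\beta_0\,\frac{\|f\|_\beta-\|f\|_{\beta_0}}{\beta-\beta_0},$$

with the limit taken when $\beta=\beta_0$. By Hölder's inequality, $\log\|f\|_\beta$ is convex in $1/\beta$. Hence $\mathrm{VB}_{\beta|\beta_0}(f)$ is non-decreasing in each parameter. At $\beta=\beta_0=1$ it is the entropy $\operatorname{Ent}(f)=\int f\log(f/\|f\|_1)\,d\mu$.

For $\kappa>0$, call $\mu$ *$\kappa$-log-concave* if $d\mu=e^{-U}dx$ on $\mathbb R^n$, with $U$ smooth and $\nabla^2U\ge\kappa\,\mathrm{Id}$. The standard Gaussian measure is the basic example, with $\kappa=1$. Let $H^1(\mu)$ be the space of functions in $L^2(\mu)$ with weak gradient in $L^2(\mu)$. If $\sqrt f\in H^1(\mu)$, the *Fisher information* of $f$ is

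$$I(f)=4\int|\nabla\sqrt f|^2d\mu .$$

Under the standard Gaussian measure, the functions $f=(1+\varepsilon x_1)^2$ satisfy $\mathrm{VB}_{\beta|\beta_0}(f)/I(f)\to\beta\beta_0/2$ as $\varepsilon\to0$. When is this local value of the ratio a bound for all $f$? The answer is the triangle

$$T=\{(\beta,\beta_0):\ \beta\le1,\ \beta_0\le1,\ \beta+\beta_0\ge\tfrac32\}.$$

**Theorem 1.** *Let $\mu$ be $\kappa$-log-concave and $(\beta,\beta_0)\in T$. Then, for all $f\geq0$ with $\sqrt f\in H^1(\mu)$,*

$$\mathrm{VB}_{\beta|\beta_0}(f)\le\frac{\beta\beta_0}{2\kappa}\,I(f).\tag{1}$$

*Equivalently, for $q<p\le2$ with $p+q\ge3$, and all $g\in H^1(\mu)$,*

$$\|g\|_p^2-\|g\|_q^2\le\frac{p-q}{\kappa}\int|\nabla g|^2d\mu .\tag{2}$$

**Theorem 2.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$ and let $\beta,\beta_0>0$. The best constant $C$ in $\mathrm{VB}_{\beta|\beta_0}(f)\le C\,I(f)$ satisfies:*

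- *$C=\beta\beta_0/2$ if $(\beta,\beta_0)\in T$;*
- *$\beta\beta_0/2<C\le\frac12$ if $\beta,\beta_0\le1$ and $\beta+\beta_0<\frac32$;*
- *$C=\infty$ if $\max(\beta,\beta_0)>1$.*

To pass between (1) and (2), put $f=g^2$, $p=2\beta$ and $q=2\beta_0$. Throughout we write

$$N_m=\|g\|_m^2,\qquad D=\frac{N_p-N_q}{p-q},\qquad J=\int|\nabla g|^2d\mu .$$

Then $\mathrm{VB}_{\beta|\beta_0}(f)=2\beta\beta_0D$ and $I(f)=4J$. The case $\beta=\beta_0$ of (1) is a limit of (2).

The edge $\beta=1$ of $T$ is classical [4], [6], [10]. It has been refined by Arnold and Dolbeault [3], Ivanisvili and Volberg [12], Brigati, Dolbeault and Simonov [7], and Hariya [11]. Lei, Li, Wu and Wu [14] proved that, for any conservative symmetric Dirichlet form, the best constants along this edge are monotone in $q$. These results all keep $\|g\|_2$ as one of the norms compared. For $\beta_0\le\beta<1$ in $T$, Beckner's inequality and the monotonicity of VB give (1) with an extra factor $1/\beta$. We know of no earlier sharp result in that range.

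Two examples show why the usual routes do not reach Theorem 1.

*Tensorization fails.* For $\beta=1$ and $\frac12\le\beta_0\le1$, the variation breadth on a product space is at most the sum of the averaged breadths in the single coordinates [13]. For $\beta_0\le\beta<1$, let $f$ be the maximum of $n$ independent Bernoulli variables of mean $1/n$. Its variation breadth has a positive limit, while that sum is at most $n^{1-1/\beta}\log n$, which tends to zero.

*The classical inequalities do not imply (2).* The uniform distribution on the unit circle satisfies the inequalities of Beckner and Gross with $\kappa=1$; see [7, Section 1]. But for $g=1+\varepsilon\cos\theta$ and $p+q=3$, Taylor's formula gives

$$D-J=\tfrac1{32}(2-p)(2-q)\,\varepsilon^4+O(\varepsilon^6).$$

This is positive for small $\varepsilon$ when $p,q<2$.

We prove Theorem 1 by running a diffusion which preserves the norm of order $p+q-2$. We show that $D-\kappa^{-1}J$ cannot decrease while it is positive. This amounts to the positivity of a Schrödinger operator. A criterion of that kind was used by Dolbeault, Nazaret and Savaré [8], with a potential determined by the measure. Our potential depends on $g$, and the main work, in Sections II and III, is to control it using only three norms of $g$.

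From here to the end of the proof of Theorem 1, we fix $1<q<p<2$ with $p+q\ge3$ and put

$$a=2-p,\qquad b=2-q,\qquad s=a+b .$$

Thus $0<a<b$ and $s\le1$.

## II. An inequality in $\mathbb R_+$

For $x>0$ define

$$\omega(x)=\int_1^x\frac{t^{-a-1}-t^{-b-1}}{b-a}\,dt,\qquad G(x)=\int_1^xt^2\omega'(t)\,dt .$$

Both functions vanish at $1$, decrease on $(0,1)$ and increase on $(1,\infty)$. Explicitly,

$$1-ab\,\omega(x)=\frac{bx^{-a}-ax^{-b}}{b-a},\qquad G(x)=\frac1{b-a}\Big(\frac{x^p-1}p-\frac{x^q-1}q\Big).\tag{3}$$

**Lemma 1.** *With $c=\frac25$, for all $x>0$,*

$$\frac{\omega(x)}{1+c\,\omega(x)}\ge3G(x)-2x^2\omega(x).$$

*Proof.* Let $\Psi$ be the left side minus the right side, so that $\Psi(1)=0$. Write $x=e^u$ and denote $d/du$ by a dot. Then

$$e^{-2u}\dot\Psi=4\omega-\dot\omega\Big(1-\frac{e^{-2u}}{(1+c\omega)^2}\Big),\qquad \frac{\dot\omega}{u}=\frac1{b-a}\int_a^be^{-\theta u}d\theta .\tag{4}$$

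The quotient $\dot\omega/u$ is positive and decreasing in $u$, and equals $1$ at $u=0$.

Let $u>0$. Integration gives $u\dot\omega/2\le\omega\le u^2/2$. Therefore

$$e^{-2u}(1+c\omega)^{-2}\ge e^{-2u-cu^2}\ge1-2u,$$

where we used $\log(1-2u)\le-2u-2u^2$ for $u<\frac12$. By (4), $e^{-2u}\dot\Psi\ge4\omega-2u\dot\omega\ge0$. Thus $\Psi\ge0$ for $x\geq 1$.

Now let $u=-t<0$. Here $G\le G(0^+)=1/(pq)<\frac12$, because $pq=4-2s+ab>2$. If $\omega\ge\frac{15}4$, then $\omega/(1+c\omega)\ge\frac32$, and so $\Psi\ge0$.

It remains to treat the values of $t$ with $\omega\le\frac{15}4$. They form an interval starting at $0$. Since $(b^j-a^j)/(b-a)\le s^{j-1}\le1$ for $j\ge1$, we have

$$|\dot\omega|=\frac{e^{bt}-e^{at}}{b-a}\le e^t-1,\qquad\text{hence}\qquad\omega\le e^t-1-t .$$

On our interval it follows that

$$(1+c\omega)\sqrt{1+2t}\le e^t .$$

Indeed, for $t\le2$ we have $c\sqrt{1+2t}\le1$, so the left side is at most $1+t+\omega\le e^t$. For $t\ge2$ it is at most $\frac52\sqrt{1+2t}\le e^t$.

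The monotonicity of $\dot\omega/u$ also gives $\omega\le t|\dot\omega|/2$. By (4), $e^{-2u}\dot\Psi\le4\omega-2t|\dot\omega|\le0$ on the interval. Thus $\Psi\ge0$ there too. ∎

## III. An inequality for distributions

The next lemma concerns only the distribution of $g$. No gradient appears in it.

**Lemma 2.** *Let $\mu$ be any probability measure. Let $g$ lie between two positive constants and not be a.e. constant. Suppose that*

$$N_2-N_q^{\,b}N_2^{1-b}\le b^2D.\tag{5}$$

*Then the function*

$$V=\frac{b\,(g/\|g\|_p)^{-a}-a\,(g/\|g\|_q)^{-b}}{b-a}\tag{6}$$

*satisfies $V\le1+\frac29s$ and*

$$\int\frac{s}{1+s-V}\,d\mu<1 .$$

*Proof.* Put $\alpha=a/s$ and $\lambda=b/s$, so that $\alpha+\lambda=1$ and $\frac12<\lambda<1$. Put also $\epsilon=s\alpha\lambda/2$.

The statement is invariant under multiplication of $g$ by a positive constant. Since $a\ne b$, we may assume that $\|g\|_p^a=\|g\|_q^b$. Write this common value as $k=e^{\epsilon z}$. Then

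$$N_p=e^{\lambda z},\qquad N_q=e^{\alpha z},\qquad V=k\big(1-ab\,\omega(g)\big)\le k .\tag{7}$$

As $N_p>N_q$, we have $z>0$. Define

$$M(t)=\frac{\lambda e^{\lambda t}-\alpha e^{\alpha t}}{\lambda-\alpha}=\sum_{j\ge0}h_j\frac{t^j}{j!},\qquad h_j=\frac{\lambda^{j+1}-\alpha^{j+1}}{\lambda-\alpha}.$$

Then $M(z)=N_q+bD=\int g^2V\,d\mu$. Finally, put

$$B=M(z)-N_2,\qquad w=\log(N_2/N_q).$$

*Step 1: $z$ is bounded.* Convexity of $\log N_m$ in $1/m$ gives

$$(\lambda-\alpha)z\le\frac{1/q-1/p}{1/q-1/2}\,w=\frac{2(b-a)}{pb}\,w .$$

Since $p/2=1-a/2\ge1-\alpha/2$, this yields

$$w\ge\Big(1-\frac\alpha2\Big)\lambda z=\frac{\lambda(1+\lambda)}2\,z.\tag{8}$$

Hypothesis (5) reads $e^w(1-e^{-bw})/b\le M(z)/N_q-1$. The quotient $(1-e^{-\theta w})/\theta$ decreases in $\theta$, and $b\le\lambda$. Hence

$$\frac{e^w-e^{\alpha w}}\lambda\le\frac{M(z)}{N_q}-1.\tag{9}$$

Written with integrals, (9) is

$$w\int_0^1e^{(1-\theta)\alpha w+\theta w}d\theta\le\lambda z\int_0^1e^{\theta(\lambda-\alpha)z}d\theta .$$

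By (8), we have $\alpha w\ge\frac38\alpha z$ and $w-(\lambda-\alpha)z\ge\alpha(1-\lambda/2)z\ge\frac38\alpha z$. So the exponent on the left exceeds that on the right by at least $\frac38\alpha z$, for every $\theta$. Using (8) once more, we get $(1-\alpha/2)e^{3\alpha z/8}\le1$.

By convexity, $-\log(1-\alpha/2)\le2\alpha\log\frac43$ for $0\le\alpha\le\frac12$. Since $\epsilon\le s/8$ and $e^{1/5}<\frac{11}9$, we conclude that

$$z\le\tfrac{16}3\log\tfrac43<\tfrac85,\qquad k\le e^{s/5}\le1+\tfrac29s.\tag{10}$$

With (7), this proves the first assertion.

*Step 2: a lower bound for $B$.* By (9),

$$B\ge\alpha N_q\cdot\frac{\lambda+\alpha e^w-e^{\alpha w}}{\alpha\lambda}.$$

The fraction is the second divided difference of $\theta\mapsto e^{\theta w}$ at $0,\alpha,1$. It equals $w^2\iint e^{(\alpha\theta_1+\theta_2)w}d\theta_1d\theta_2$, taken over $\theta_1,\theta_2\ge0$, $\theta_1+\theta_2\le1$. By Jensen's inequality it is at least $\frac12w^2e^{(1+\alpha)w/3}$. Inserting (8) and $N_q=e^{\alpha z}$, we obtain

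$$\frac{4B}{\alpha\lambda}\ge\frac{z^2}2\,e^{(1-\alpha\lambda)z}\,e^{\Lambda(\lambda)},\qquad \Lambda(\lambda)=\log\big(\lambda(1+\lambda)^2\big)-\frac z6\,(\lambda^3+5\lambda^2-2\lambda).$$

For fixed $z$, the function $\Lambda$ is concave on $[\frac12,1]$. By (10),

$$\Lambda(\tfrac12)>\log\tfrac98-\tfrac1{10}>0,\qquad\Lambda(1)>\log4-\tfrac{16}{15}>0 .$$

Thus $\Lambda>0$ on the whole interval. Since $\epsilon\le\alpha\lambda/2$,

$$2B>\epsilon\,\frac{z^2}2\,e^{(1-\alpha\lambda)z}.\tag{11}$$

*Step 3: integration of Lemma 1.* We have $ab=2s\epsilon$, $\lambda p/2=\lambda-\epsilon$ and $\alpha q/2=\alpha-\epsilon$. From (3) and (7),

$$ab\int G(g)\,d\mu=\epsilon\int_0^zM(t)e^{-\epsilon t}dt,\qquad ab\int g^2\omega(g)\,d\mu=M(z)\Big(1-\frac1k\Big)-B.$$

Also $1-1/k=\epsilon\int_0^ze^{-\epsilon t}dt$. Hence Lemma 1 gives

$$ab\int\frac{\omega(g)}{1+c\,\omega(g)}\,d\mu-\Big(1-\frac1k\Big)\ge2B-\epsilon\int_0^zR(t)e^{-\epsilon t}dt,\tag{12}$$

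where

$$R(t)=1+2M(z)-3M(t)=\sum_{j\ge1}\frac{h_j}{j!}\,(2z^j-3t^j).$$

On $[0,z]$ the function $R$ decreases from a positive to a negative value. Let $t_0$ be its zero. The function $\chi(t)=(1-e^{-\epsilon t})/t$ is positive and decreasing, so

$$\int_0^zR(t)(1-e^{-\epsilon t})\,dt\ge\chi(t_0)\int_0^ztR(t)\,dt=\chi(t_0)\sum_{j\ge1}\frac{h_jz^{j+2}}{j!}\Big(1-\frac3{j+2}\Big)\ge0 .$$

The positive numbers $h_j$ satisfy $h_0=h_1=1$ and $h_{j+1}=h_j-\alpha\lambda h_{j-1}$. They are therefore non-increasing, and the recursion gives $h_j\le(1-\alpha\lambda)^{j-1}$ for $j\ge1$. Moreover, $2j-1\le j(j+1)/2$ for every integer $j\ge1$. Consequently

$$\int_0^zR(t)e^{-\epsilon t}dt\le\int_0^zR(t)\,dt=\sum_{j\ge1}h_j\frac{(2j-1)z^{j+1}}{(j+1)!}\le\frac{z^2}2\,e^{(1-\alpha\lambda)z}.$$

By (11), the right side of (12) is positive. Thus

$$k\,ab\int\frac{\omega(g)}{1+c\,\omega(g)}\,d\mu>k-1.\tag{13}$$

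*Step 4: conclusion.* Put $\ell=1+s-k$ and $c'=kab/\ell$. By (10), $\frac79s\le\ell<s$. Since $ab\le s^2/4$, we get $c'\le\frac{11}{28}<c$. By (7), $1+s-V=\ell\,(1+c'\omega(g))$. Now (13) gives

$$\int\frac{\ell}{1+s-V}\,d\mu=1-\frac{kab}\ell\int\frac{\omega(g)}{1+c'\omega(g)}\,d\mu<1-\frac{k-1}\ell<1-\frac{k-1}s=\frac\ell s .$$

This is the second assertion. ∎

## IV. Variation breadth under diffusion

Let $\mu$ be $\kappa$-log-concave. After a dilation we may assume that $\kappa=1$. We use the following standard facts [5].

The operator $L=\Delta-\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\mu)$. It generates a Markov semigroup $P_t$ with $\|\nabla P_tv\|_\infty\le e^{-t}\|\nabla v\|_\infty$. The Poincaré inequality $\operatorname{Var}_\mu(v)\le\int|\nabla v|^2d\mu$ holds on $H^1(\mu)$. For $v$ in the domain of $L$, Bochner's formula gives

$$\int(Lv)^2d\mu\ge\int\big(|\nabla^2v|^2+|\nabla v|^2\big)d\mu,\tag{14}$$

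where matrices carry the Hilbert–Schmidt norm.

Call $g$ *regular* if it is smooth, positive, and constant outside a compact set. Regular functions are dense among the non-negative functions of $H^1(\mu)$.

**Lemma 3.** *Let $g$ be regular, let $0<\sigma\le1$ and $r=2-\sigma$, and put $g_t=(P_tg^r)^{1/r}$. Evaluate $N_m$ and $J$ at $g_t$, and write $H=\nabla^2g_t$ and $Q=\nabla g_t\otimes\nabla g_t/g_t$. Then*

$$\frac{dN_m}{dt}=2(r-m)\int\Big(\frac{g_t}{\|g_t\|_m}\Big)^{m-2}|\nabla g_t|^2d\mu,\tag{15}$$

$$\frac{dJ}{dt}\le-2J-2\int\big(\sigma|H|^2+(1-\sigma)|H-Q|^2\big)d\mu.\tag{16}$$

*As $t\to\infty$, $J\to0$ and $N_m\to\|g\|_r^2$.*

*Proof.* This is the computation of Bakry and Émery [4]. The smooth functions $P_tg^r$ stay between two positive constants. Their gradients are uniformly bounded, as are the functions $LP_tg^r=P_tLg^r$. Also, $t\mapsto P_tg^r$ is continuously differentiable in $H^1(\mu)$. By the chain rule, $g_t$ has the same properties. In particular $g_t$ lies in the domain of $L$. So $H\in L^2(\mu)$ by (14), and $|\nabla g_t|^2/g_t\in H^1(\mu)$. This justifies the integrations by parts below.

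We have

$$\partial_tg_t=Lg_t+(1-\sigma)\frac{|\nabla g_t|^2}{g_t}.$$

Hence $\frac d{dt}\int g_t^md\mu=m(r-m)\int g_t^{m-2}|\nabla g_t|^2d\mu$, which gives (15). Next,

$$-\frac12\frac{dJ}{dt}=\int Lg_t\,\partial_tg_t\,d\mu=\int(Lg_t)^2d\mu+(1-\sigma)\int\big(|Q|^2-2\langle H,Q\rangle\big)d\mu ,$$

and (14) gives (16). The limits follow from the gradient bound and the Poincaré inequality. ∎

**Lemma 4** (Arnold and Dolbeault [3])**.** *For every non-negative $g\in H^1(\mu)$,*

$$N_2-N_q^{\,b}N_2^{1-b}\le b^2J .$$

*Proof.* We recall the argument. By density we may take $g$ regular. Apply Lemma 3 with $\sigma=b$. Then $N_q$ is constant and $N_2'=-2bJ$. The integrand in (16) is at least $b(1-b)|Q|^2$, and $\int|Q|^2d\mu\ge J^2/N_2$ by the Cauchy–Schwarz inequality. So

$$J'\le-2J-2b(1-b)J^2/N_2 .$$

It follows that $b^2JN_2^{b-1}-N_2^b$ is non-increasing in $t$. Its limit is $-N_q^b$, so its initial value is at least $-N_q^b$. ∎

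*Proof of Theorem 1.* Let $g$ be regular and apply Lemma 3 with $\sigma=s$, that is, with $r=p+q-2$. Then $r-p=-b$ and $r-q=-a$. Write $v=|\nabla g_t|$, and let $V$ be the function (6) formed from $g_t$. By (15),

$$D'=-2\int Vv^2d\mu .$$

Since $|\nabla v|\le|H|$ a.e., the Poincaré inequality gives $\int|H|^2d\mu\ge J-(\int v\,d\mu)^2$. Since $s\le1$, the last term of (16) may be dropped. For $Z(t)=D-J$ we obtain

$$\tfrac12Z'(t)\ge\int(1+s-V)v^2d\mu-s\Big(\int v\,d\mu\Big)^2.\tag{17}$$

Suppose that $Z(t)>0$. Then $g_t$ is not constant, and by Lemma 4 it satisfies (5). Lemma 2 and the Cauchy–Schwarz inequality give

$$s\Big(\int v\,d\mu\Big)^2\le\int\frac{s\,d\mu}{1+s-V}\,\int(1+s-V)v^2d\mu\le\int(1+s-V)v^2d\mu .$$

By (17), $Z'(t)\ge0$ whenever $Z(t)>0$. If $Z(0)$ were positive, we would have $Z(t)\ge Z(0)$ for all $t$. This is impossible, since $Z(t)\to0$. Hence $D\le J$ for regular $g$.

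By density, and by passing from $g$ to $|g|$, (2) holds on $H^1(\mu)$ when $p<2$. The case $p=2$ follows by continuity in the exponents. The diagonal cases of (1) are one-sided limits of (2) within $\frac32\le q<p\le2$. ∎

*Proof of Theorem 2.* Now $p,q>0$ are arbitrary, and $D=dN_p/dp$ when $p=q$. Take $g=|1+\varepsilon x_1|$, for which $J=\varepsilon^2$. Expand $g^m$ on $\{|\varepsilon x_1|\le\frac12\}$; the complement contributes an exponentially small error. This gives

$$\int g^md\mu=1+\binom m2\varepsilon^2+3\binom m4\varepsilon^4+O(\varepsilon^6),$$

and therefore

$$N_m=1+(m-1)\varepsilon^2+\tfrac12(m-1)(2-m)\varepsilon^4+O(\varepsilon^6).$$

The expansion is locally uniform in complex $m$ with $\operatorname{Re}m>0$, so it may be differentiated in $m$. Thus

$$D/J=1+\tfrac12(3-p-q)\varepsilon^2+O(\varepsilon^4).\tag{18}$$

So $C\ge\beta\beta_0/2$ always, with strict inequality when $p+q<3$. Theorem 1 gives equality on $T$. For $\beta,\beta_0\le1$, monotonicity gives $\mathrm{VB}_{\beta|\beta_0}(f)\le\mathrm{VB}_{1|1}(f)\le\frac12I(f)$.

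Finally, take $g=e^{\tau x_1}$. Then $N_m=e^{m\tau^2}$ and $J=\tau^2e^{2\tau^2}$. So $D/J$ is the mean of $e^{(m-2)\tau^2}$ over $m$ between $q$ and $p$. If $\max(p,q)>2$, this tends to infinity with $\tau$. ∎

We have not determined the value of $C$ in the second case of Theorem 2.

## V. Consequences for norms and Markov kernels

Since $dN_p/dp=2p^{-2}\|g\|_p^{2-p}\operatorname{Ent}(|g|^p)$, the diagonal case of Theorems 1 and 2 extends Gross's inequality to an interval of exponents.

**Corollary 1.** *Let $\mu$ be $\kappa$-log-concave and $\frac32\le p\le2$. Then, for all $g\in H^1(\mu)$,*

$$\|g\|_p^{2-p}\operatorname{Ent}(|g|^p)\le\frac{p^2}{2\kappa}\int|\nabla g|^2d\mu .$$

*For the standard Gaussian measure the constant is sharp, and the inequality fails for every other $p>0$.*

For $1\le m\le2$, let $\delta_m(g)=(2-m)J/\kappa-N_2+N_m$ be the deficit in Beckner's inequality. That inequality says that $\delta_m\ge0$. Inequality (2) says that $\delta_q\ge\delta_p$.

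**Corollary 2.** *Let $\mu$ be $\kappa$-log-concave and $g\in H^1(\mu)$. Then $\delta_m(g)$ is non-increasing for $m\in[\frac32,2]$, and $\delta_{1+\theta}(g)\ge\delta_{2-\theta}(g)$ for $0\le\theta\le\frac12$.*

Aida and Stroock [1] controlled the growth of the norms above the exponent $2$. Combining their argument with Theorem 1 gives the exact range for Lipschitz functions.

**Corollary 3.** *Let $\mu$ be the standard Gaussian measure and $1\le q<p<\infty$. Then $\|g\|_p^2-\|g\|_q^2\le p-q$ holds for all $1$-Lipschitz $g$ if and only if $p+q\ge3$.*

*Proof.* Necessity follows from (18), since $|1+\varepsilon x_1|/\varepsilon$ is $1$-Lipschitz. Sufficiency for $p\le2$ is Theorem 1. For $m\ge2$, as in [1], Gross's inequality for $|g|^{m/2}$ gives

$$\frac{dN_m}{dm}\le\|g\|_m^{2-m}\int|g|^{m-2}|\nabla g|^2d\mu\le1 .$$

This settles the case $q\ge2$. If $q<2<p$, add the inequalities for the intervals $[q,2]$ and $[2,p]$. ∎

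Finally, consider a Markov kernel from $\mathbb R^n$ to a $\sigma$-finite measure space $(Y,\eta)$, with jointly measurable densities $f(y|x)$. Assume that $\sqrt{f(y|\cdot)}\in H^1(\mu)$ for a.e. $y$. The integrated variation breadth of [15] and the mean Fisher information are

$$\overline{\mathrm{VB}}_{\beta|\beta_0}=\int\mathrm{VB}_{\beta|\beta_0}\big(f(y|\cdot)\big)\,d\eta(y),\qquad\overline I=\int I\big(f(y|\cdot)\big)\,d\eta(y).$$

**Corollary 4.** *Let $\mu$ be $\kappa$-log-concave and $(\beta,\beta_0)\in T$. Then every such kernel satisfies*

$$\overline{\mathrm{VB}}_{\beta|\beta_0}\le\frac{\beta\beta_0}{2\kappa}\,\overline I .$$

*For the standard Gaussian prior and any positive pair outside $T$, this fails for some kernel with two outputs.*

*Proof.* The inequality follows by integrating (1). Outside $T$, truncating the examples in the proof of Theorem 2 gives a bounded $f$ which violates (1). For small $\varepsilon>0$, put $f(1|x)=\varepsilon f(x)$ and $f(0|x)=1-\varepsilon f(x)$. Then $\overline{\mathrm{VB}}_{\beta|\beta_0}\ge\varepsilon\,\mathrm{VB}_{\beta|\beta_0}(f)$, while $\overline I=\varepsilon I(f)+O(\varepsilon^2)$. ∎

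The vertex $\beta=\beta_0=1$ is the known bound of mutual information by Fisher information; compare [2]. The other parameters concern Gallager's function [9],

$$E_0(\rho)=-\log\int\|f(y|\cdot)\|_{1/(1+\rho)}\,d\eta(y).$$

For a $\kappa$-log-concave prior and $0\le\rho<\rho_0$ with $\rho+\rho_0+3\rho\rho_0\le1$, Corollary 4 reads

$$e^{-E_0(\rho)}-e^{-E_0(\rho_0)}\le\frac{(\rho_0-\rho)\,\overline I}{2\kappa(1+\rho)(1+\rho_0)} .$$

## References

[1] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1:75–86, 1994.

[2] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

[3] A. Arnold and J. Dolbeault. Refined convex Sobolev inequalities. *J. Funct. Anal.*, 225:337–351, 2005.

[4] D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, Lecture Notes in Math. 1123, pages 177–206. Springer, 1985.

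[5] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[6] W. Beckner. A generalized Poincaré inequality for Gaussian measures. *Proc. Amer. Math. Soc.*, 105:397–400, 1989.

[7] G. Brigati, J. Dolbeault, and N. Simonov. On Gaussian interpolation inequalities. arXiv:2302.03926, 2023.

[8] J. Dolbeault, B. Nazaret, and G. Savaré. On the Bakry–Emery criterion for linear diffusions and weighted porous media equations. *Commun. Math. Sci.*, 6:477–494, 2008.

[9] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11:3–18, 1965.

[10] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

[11] Y. Hariya. Stochastic analysis of Beckner's and related functional inequalities. arXiv:2604.12462, 2026.

[12] P. Ivanisvili and A. Volberg. Improving Beckner's bound via Hermite functions. arXiv:1606.08500, 2016.

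[13] R. Latała and K. Oleszkiewicz. Between Sobolev and Poincaré. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, pages 147–168. Springer, 2000.

[14] Q. Lei, C. Li, B. Wu, and J. Wu. Monotonicity of Beckner inequalities. arXiv:2609.21568, 2026.

[15] F. Topsøe. Norm-based measures of discrimination and variation. Manuscript, University of Copenhagen, 2003.
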